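# Generalizability vs. Counterfactual Distance: Tight Bounds for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier whose training points have no nearby counterfactuals is expected to generalize. We determine how far this holds for ReLU networks with arbitrary real weights, under an arbitrary data distribution on the unit ball. For input dimension $n$, width $k$ and $L$ hidden layers, the number of samples needed for a geometric margin $\gamma$ to certify generalization is, up to a logarithmic factor,

$$k^2L(L-1)+kL\min\{n,k^2L\}+k\min\{n,k/\gamma^2\},$$

provided $n\gtrsim\log k$ and $L\le k$. The margin therefore gives no improvement over the VC bound until $n$ exceeds $k^2L$. In high dimension it gives the dimension-free rate $k^3L^2+k^2/\gamma^2$, which is cubic in the width even for one hidden layer. Random perturbations remove the cubic term. We prove a generalization bound in terms of valid counterfactual probability, and deduce that a majority vote over perturbations needs only about $k^2L^2+k^2/\gamma^2$ samples. This is optimal among all learners, up to logarithms, once the depth is of order $\log\log k$.

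## 1 Introduction

Overfitting is usually detected with held-out labels. It would be useful to detect it from the trained model itself, and the distance from each training point to the decision boundary is a natural statistic for the purpose. This distance is also the size of the point's smallest counterfactual explanation.

Veglianti et al. (2025) argue that overfitting shrinks these distances and so makes counterfactuals easier to sample. They propose the average *valid counterfactual probability* (VCP) as a measure of overfitting, and compute it from the margin for linear boundaries. For the step from overfitting to small margins, they appeal to margin theory.

For linear classifiers on the unit ball, that step is a theorem: margin $\gamma$ certifies generalization after about $\min\{n,1/\gamma^2\}$ samples. For neural networks, the known bounds use margins measured through the weights, assume concentrated data, or grow exponentially with the dimension. We ask what the distance to a counterfactual certifies on its own. Our contributions are the following.

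(i) We prove a distribution-free generalization bound for ReLU networks in terms of the fraction of training points that have a nearby counterfactual. It involves no weight norms and stays finite as $n\to\infty$ (Theorem 4.1).

(ii) We show that it is tight in dimension, width, depth and margin simultaneously, up to one logarithmic factor (Theorem 4.2).

(iii) We show that VCP on the training set alone gives no dimension-free guarantee, while VCP on training and unlabeled inputs together does (Theorem 4.3 and Remark #3).

(iv) We show that voting over random perturbations of any large-margin network is a nearly optimal learner. It can need a factor of order $k$ fewer samples than the network itself, up to logarithms (Theorem 4.4).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the results, Section 5 their limitations, and Section 6 concludes. Several constructions are deferred to Appendix A.

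## 2 Related Work

***Margin Theory and Network Capacity.*** The linear theory is classical (Bartlett and Shawe-Taylor, 1999) and nearly tight (Grønlund et al., 2020). For networks, Bartlett et al. (2017) normalize the output margin by weight norms, and Wei and Ma (2020) perturb every layer. Neither quantity is determined by the decision boundary.

Margin distributions predict generalization in experiments (Jiang et al., 2019). The closest theorem on input-space margins is that of Sokolić et al. (2017). It depends on a covering number of the data, which is exponential in the intrinsic dimension. Gottlieb et al. (2018) obtain dimension-free bounds for convex polyhedra. Without a margin, the VC dimension of ReLU networks is known up to logarithms (Bartlett et al., 2019).

***Counterfactuals and Robustness.*** Laws of robustness show that small models cannot fit noise smoothly (Bubeck and Sellke, 2021; von Berg et al., 2026). Shmalo (2026) removes the restriction on weights for two-layer networks. These results assume isoperimetric data. Robust memorization (Kim et al., 2025) asks for the size needed to fit every separated dataset, whereas generalization depends on the largest set that can be shattered.

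Empirical risk minimization is known to fail for some abstract robust and partial concept classes (Montasser et al., 2019; Alon et al., 2021). Voting over perturbations is randomized smoothing (Cohen et al., 2019), which Ashtiani et al. (2023) use as a learning rule.

***Techniques We Borrow.*** The upper bounds use the cover of Zhang (2002), sign-pattern counting (Goldberg and Jerrum, 1995), and the Gaussian PAC-Bayes argument of Langford and Shawe-Taylor (2002). Kabán (2019) removes the input dimension in a related way, by random projection.

The lower bounds use bit extraction (Bartlett et al., 1998), the pigeonhole step of partial coloring (Beck, 1981), and a decoder modeled on iterative thresholding (Blumensath and Davies, 2009). Magen and Shamir (2023) encode many labels in the output of a linear layer, followed by an arbitrary Lipschitz function.

We know of no earlier matching bounds for the input-space margin of unrestricted ReLU networks.

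## 3 Background and Preliminaries

The training set consists of $m$ independent pairs $(x_i,y_i)$ from a distribution on $\{x\in\mathbb R^n:\|x\|\le1\}\times\{0,1\}$. Test and training errors are written $\mathrm{err}$ and $\widehat{\mathrm{err}}$. We write $[t]_+=\max\{t,0\}$ and $[q]=\{1,\dots,q\}$. Matrix norms are operator norms, and $c,C$ are positive absolute constants that may change from line to line. Throughout, $k\ge2$ and $1\le L\le k$.

**Definition 3.1 (ReLU Classifier).** The class $\mathcal F(n,k,L)$ consists of the classifiers $f=\mathbb 1\{h\ge0\}$, where $h:\mathbb R^n\to\mathbb R$ is a fully connected network with $L$ hidden layers of $k$ ReLU units and an affine output. Weights and biases are arbitrary reals.

Narrower and shallower networks are included by padding. The number of parameters is at most $4(nk+k^2(L-1))$.

**Definition 3.2 (Counterfactual Distance).** The counterfactual distance, or geometric margin, of $x$ is
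$$\gamma_f(x)=\inf\{\|r\|:r\in\mathbb R^n,\ f(x+r)\ne f(x)\}.$$
We write $\bar X^\gamma(f)$ for the fraction of training points with $\gamma_f(x_i)<\gamma$.

Our results also hold if the margin is defined as the distance to $\{h=0\}$. That distance is never larger than $\gamma_f$, and in our constructions $h$ has no zero on the relevant balls.

**Definition 3.3 (Valid Counterfactual Probability).** For $r\sim N(0,\sigma^2I_n)$, let $p_f^\sigma(x)=\mathbb P[f(x+r)\ne f(x)]$. Its training average is $\bar p^\sigma(f)$ and its population mean is $p^\sigma(f)$. The *vote* $f^\sigma(x)$ is the more likely value of $f(x+r)$, with ties going to $1$.

This is a Gaussian version of the $\varepsilon$-VCP of Veglianti et al. (2025), with $\varepsilon\approx\sigma\sqrt n$.

We use three standard facts.

**(W)** Any $s$ polynomials of degree at most $D$ in $P$ variables realize at most $(8eDs)^P$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995). Applying this one layer at a time, as in Bartlett et al. (2019), networks with $P$ parameters label $2m$ given points in at most
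$$(16e(L+1)mk)^{P(L+1)}\tag{1}$$
ways.

**(S)** A family of more than $\sum_{j<D}\binom Gj$ subsets of a $G$-element set shatters a set of size $D$ (the Sauer–Shelah lemma).

**(R)** Let $A$ be a uniformly random $t\times s$ sign matrix and let $\beta=(\sqrt s+u)/\sqrt t$. With probability at least $1-2e^{-u^2}$, we have $\|A^\top A/t-I\|\le C\max\{\beta,\beta^2\}$ (Vershynin, 2018, Section 4.6). In particular, for an absolute constant $C_1\ge1$, at least half of all $q\times N$ sign matrices have norm at most $C_1\sqrt{\max\{q,N\}}$.

We also need the following form of the double-sample argument.

**Lemma 3.1 (Sandwich Bound).** *Let $(a_f,b_f)$ be a family of pairs of $\{0,1\}$-valued losses. Suppose that for any examples $\zeta_1,\dots,\zeta_{2m}$ there is a set of at most $e^K$ vectors $v\in\{0,1\}^{2m}$ that contains, for every $f$, a vector with $a_f(\zeta_i)\le v_i\le b_f(\zeta_i)$ for all $i$. For $\eta\in(0,1]$, put*
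$$\Lambda=\sup_f\Big[m\,\mathbb Ea_f-(1+\eta)\sum_{i=1}^m b_f(x_i,y_i)\Big].$$
*Then $\mathbb E\,e^{\eta\Lambda/3}\le e^K$.*

*Proof.* By Jensen's inequality, we may replace $m\,\mathbb Ea_f$ by a sum over an independent second sample. Condition on the $2m$ examples, and swap the $i$-th examples of the two samples independently with probability $1/2$. Bound the supremum by a sum over the vectors $v$.

For a fixed $v$, the expectation over swaps is a product over pairs. A pair with equal entries contributes at most $1$. With $\lambda=\eta/3$, a pair with different entries contributes
$$\tfrac12\big(e^{\lambda}+e^{-\lambda(1+\eta)}\big)=e^{-\lambda\eta/2}\cosh\big(\lambda(1+\eta/2)\big)\le e^{-\lambda\eta/2+9\lambda^2/8}\le1.\qquad\square$$

## 4 What Counterfactuals Reveal About Model Generalizability

### 4.1 Intuition

A network sees its input through at most $k$ directions. Let $d=\min\{n,k\}$, and choose $U\in\mathbb R^{d\times n}$ with orthonormal rows whose span contains the first-layer weight vectors. Then
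$$f(x)=g(Ux),\qquad g\in\mathcal F(d,k,L),\tag{2}$$
and $g$ has at most $4k^2L$ parameters. Since $g(Ux+\xi)=f(x+U^\top\xi)$, the classifier $g$ is constant on the open ball of radius $\gamma_f(x)$ around $Ux$.

A margin allows us to round $U$, at a cost of about $k^2/\gamma^2$ bits. One might expect the only other cost to be the VC dimension of $g$, which is about $k^2L^2$.

This misses an asymmetry. A correct training prediction must hold on a whole ball, while a test error needs only a point. A network can place its errors in tiny regions far from every training point. To describe such a region, it only has to *verify* a string supplied by the first layer. One weight can serve as a checksum for $kL$ bits, and there are $k^2L$ weights. This is the source of the term $k^3L^2$. Random perturbations almost never land in these regions, which explains why voting removes that term.

### 4.2 Linking Counterfactual Distance to Test Error

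Define
$$\Phi=k^2L(L-1)+kL\min\{n,k^2L\}+k\min\{n,k/\gamma^2\}.$$
For every $n$, we have $\Phi\le2k^3L^2+k^2/\gamma^2$.

**Theorem 4.1 (Generalization from Counterfactual Distance).** *Fix $\gamma,\eta,\delta\in(0,1]$ and any data distribution. With probability at least $1-\delta$, every $f\in\mathcal F(n,k,L)$ satisfies*
$$\mathrm{err}(f)\le(1+\eta)\big(\widehat{\mathrm{err}}(f)+\bar X^\gamma(f)\big)+C\,\frac{\Phi\ln(mk/\gamma)+\ln(1/\delta)}{\eta m}.$$

*Proof.* Let $a_f=\mathbb 1\{f(x)\ne y\}$ and $b_f=\mathbb 1\{f(x)\ne y\text{ or }\gamma_f(x)<\gamma\}$. By Lemma 3.1 and Markov's inequality, it suffices to verify the hypothesis of the lemma with $K\le C\Phi\ln(mk/\gamma)$. Fix $2m$ examples.

If $n\le k^2L$, take $v_i=a_f(x_i,y_i)$. By (1), we may take $K\le C(nkL+k^2L(L-1))\ln(mk)$, as required. From now on assume $n>k^2L$.

*Step 1: rounding the directions.* Put $s=\gamma/(4\sqrt k)$. We claim there is a set $\mathcal W\subset\mathbb R^n$ with
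$$\ln|\mathcal W|\le\min\{n\ln(3/s),\ s^{-2}\ln(4m+1)\}$$
such that every unit vector $u$ has some $w\in\mathcal W$ with $|\langle u-w,x_i\rangle|\le s$ for all $i$.

An $s$-net of the sphere gives the first bound. For the second, start from $w=0$. While some $i$ violates the condition, add $\pm sx_i$ to $w$, with the sign of $\langle u-w,x_i\rangle$. Each step lowers $\|u-w\|^2$ by at least $s^2$. There are thus at most $s^{-2}$ steps, each with $4m$ possibilities.

*Step 2: the sandwich.* Write $f$ as in (2), and round the rows of $U$ to obtain $\hat U$ with rows in $\mathcal W$. The cube $Q_i=\hat Ux_i+[-s,s]^d$ contains $Ux_i$, and all its points are within $2s\sqrt d\le\gamma/2$ of $Ux_i$. Hence
$$v_i=\mathbb 1\{g(z)\ne y_i\text{ for some }z\in Q_i\}$$
lies between $a_f(x_i,y_i)$ and $b_f(x_i,y_i)$.

*Step 3: counting.* Fix $\hat U$ and let the parameters $\theta$ of $g$ vary. For an activation pattern $\pi\in\{0,1\}^{kL}$, replace each ReLU by multiplication by its entry of $\pi$. Every preactivation, and the output, becomes an affine function of $z$. Its coefficients are polynomials in $\theta$ of degree at most $L+1$.

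Now $v_i=1$ exactly when, for some $\pi$, the following system is feasible:

- $z\in Q_i$;
- each preactivation is $\ge0$ where $\pi$ is $1$ and $\le0$ where $\pi$ is $0$;
- the output is $<0$ if $y_i=1$ and $\ge0$ if $y_i=0$.

Homogenize the system with a new variable $z_0>0$. Its matrix has $kL+2d+2$ rows and $d+1$ columns.

The signs of the minors of this matrix determine feasibility. Indeed, by Motzkin's transposition theorem, the system is infeasible exactly when some nonnegative linear dependence among the rows involves a strict inequality. A nonnegative dependence is a sum of nonnegative dependences supported on minimally dependent sets of rows. Those sets are determined by which minors vanish, and the signs of their coefficients are given by Cramer's rule.

Each matrix has at most $2^{7kL}$ minors, of degree at most $4kL$ in $\theta$. Over all $i$ and $\pi$, this gives at most $2m\,2^{8kL}$ polynomials in at most $4k^2L$ variables. By (W), there are at most $\exp(Ck^2L(kL+\ln m))$ vectors $v$ for each $\hat U$. There are at most $|\mathcal W|^k$ choices of $\hat U$, so
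$$K\le Ck^2L(kL+\ln m)+k\ln|\mathcal W|\le C\Phi\ln(mk/\gamma).\qquad\square$$

***Remark #1:*** Optimizing $\eta$ gives
$$\bar X^\gamma(f)\ge\mathrm{err}(f)-\widehat{\mathrm{err}}(f)-C\sqrt{\frac{\Phi\ln(mk/\gamma)+\ln(1/\delta)}m}.$$
Suppose the generalization gap is at least $\Delta$ and $m\gtrsim k^3L^2/\Delta^2$, ignoring logarithms. Then a $\Delta/2$ fraction of the training points have a counterfactual within distance about $k/(\Delta\sqrt m)$, whatever the dimension and the distribution.

### 4.3 Overfitting Without Nearby Counterfactuals

**Theorem 4.2 (Matching Lower Bound).** *There are absolute constants $c,\gamma_0,C_0>0$ such that the following holds whenever $k\ge C_0$, $n\ge C_0\ln k$ and $\gamma\le\gamma_0$. For every $m$ there is a distribution for which, with probability at least $3/4$, some $f\in\mathcal F(n,k,L)$ has*
$$\widehat{\mathrm{err}}(f)=0,\qquad\bar X^\gamma(f)=0,\qquad\mathrm{err}(f)\ge c\min\{1,\Phi/m\}.$$

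The proof rests on the following notion.

**Definition 4.1 (One-Sided and Two-Sided Shattering).** A finite set $X$ is *one-sidedly $\gamma$-shattered* if, for every $S\subseteq X$, some network has $h>0$ on the closed $\gamma$-ball around each point of $S$, and $h<0$ at each point of $X\setminus S$. It is *two-sidedly $\gamma$-shattered* if $h$ can also be made negative on the closed $\gamma$-balls around the points of $X\setminus S$.

A set of radius $R$ that is $\rho$-shattered rescales to a $(\rho/R)$-shattered subset of the unit ball.

*Proof of Theorem 4.2.* Suppose $M+1$ points of the unit ball are one-sidedly $\gamma$-shattered, and label them all $1$. Put $\omega=\min\{1,M/(8m)\}$. Give one point mass $1-\omega$ and each of the others mass $\omega/M$.

By Markov's inequality, with probability at least $3/4$ the sample contains at most $M/2$ of these other points. Let $S$ consist of the first point and the sampled points. The corresponding network is correct with margin $\gamma$ on the sample, and its test error is at least $\omega/2$.

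It therefore suffices to shatter $c\Phi$ points one-sidedly. We do so in two cases, with $q=\lfloor k/30\rfloor$ throughout.

#### 4.3.1 Case 1: Width at Most the Dimension

Assume $n\ge k$. We give one construction for each term of $\Phi$, and use the largest.

**Lemma 4.a (Checksum Construction).** *At least $ckL\min\{n,k^2L\}$ points of the unit ball are one-sidedly $\gamma$-shattered, for $\gamma=1/(2\sqrt6)$.*

*Proof.* Let $T=\min\{L,q\}$ and $N=\min\{n-5q,\,q^2T\}$. Define the tent map $\tau(w)=2|w|-1$, write $\tau^t$ for its $t$-th iterate, and let
$$E_T=\{w\in\mathbb R:\tau^T(w)=0\}.$$
Each $w\in(-1,1)$ has exactly two preimages, $\pm(w+1)/2$. Hence $E_T$ has $2^T$ elements. For $w\in E_T$, the numbers $w,\tau(w),\dots,\tau^{T-1}(w)$ lie in $(-1,1)\setminus\{0\}$, and every sequence of signs occurs for exactly one $w$.

*The points.* Write inputs as $(u,v^1,\dots,v^5)\in\mathbb R^N\times(\mathbb R^q)^5$. Give each $a\in[N]$ its own address $(i,j,\ell)\in[q]\times[q]\times[T]$. For $b\in[q]$ and $t\in[T]$, set
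$$x_{a,b,t}=(e_a,e_i,e_j,e_\ell,e_b,e_t).$$
These $NqT\ge ckL\min\{n,k^2L\}$ points have norm $\sqrt6$.

*The function.* Given $S$, choose $z^a\in E_T^q$ so that $\tau^{t-1}(z^a_b)>0$ exactly when $x_{a,b,t}\in S$. Choose $\lambda\in\mathbb R^q$ with $\|\lambda\|_1\le1/2$ such that $\langle\lambda,\cdot\rangle$ is injective on the finite set $E_T^q$.

Store the checksum $\theta_{ij\ell}=\langle\lambda,z^a\rangle$ at the address of $a$, and store $0$ at unused addresses. With $z=\sum_au_az^a$, define $H=H_1+H_2+H_3+H_4$ by
$$\begin{aligned}
H_1&=\sum_{\mu=1}^5\sum_{j=1}^q\operatorname{dist}(v^\mu_j,\{0,1\}),\qquad H_2=\sum_{b=1}^q|\tau^T(z_b)|,\\
H_3&=\sum_{\ell=1}^T\sum_{i=1}^q\sum_\pm\Big[\pm\Big(\langle\lambda,z\rangle-\sum_j\theta_{ij\ell}v^2_j\Big)+v^1_i+v^3_\ell-2\Big]_+,\\
H_4&=\sum_{t=1}^T\sum_{b=1}^q\big[\tau^{t-1}(z_b)+v^4_b+v^5_t-2\big]_+.
\end{aligned}$$
All four terms are nonnegative.

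Suppose the $v$-coordinates are those of $x_{a,b,t}$ and $z\in E_T^q$. Then $H_1=H_2=0$. A summand of $H_3$ or $H_4$ vanishes unless both of its selecting coordinates equal $1$. Therefore
$$H_3=|\langle\lambda,z-z^a\rangle|,\qquad H_4=[\tau^{t-1}(z_b)]_+.\tag{3}$$
In particular, $H(x_{a,b,t})=0$ when $x_{a,b,t}\notin S$.

Conversely, suppose $H$ vanishes at some point within distance $1/2$ of $x_{a,b,t}$.

- Since $H_1=0$, its $v$-coordinates are exactly those of $x_{a,b,t}$.
- Since $H_2=0$, we have $z\in E_T^q$, so (3) applies.
- Since $H_3=0$, injectivity gives $z=z^a$.
- Since $H_4=0$, we conclude that $x_{a,b,t}\notin S$.

Thus $H>0$ on the closed $1/2$-balls around the points of $S$. By compactness, $h=H-\kappa$ has the required signs for a small enough $\kappa>0$.

*The network.* We use $T$ hidden layers. Layer $t$ contains the $2q$ units $[\pm\tau^{t-1}(z_b)]_+$, so $\tau^t(z_b)$ is affine in its outputs. It also contains the $3q$ summands of $H_3$ and $H_4$ whose outer index is $t$. Another $10q+3$ units carry the $v$-coordinates, the value $\langle\lambda,z\rangle$ and the running sum.

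The identities
$$\operatorname{dist}(w,\{0,1\})=|w|-2[w-\tfrac12]_++2[w-1]_+,$$
$$|\tau(w)|=1-2|w|+4[w-\tfrac12]_++4[-w-\tfrac12]_+$$
give $H_1$ with $10q$ more units in layer $1$, and $H_2$ with $2q$ more units in layer $T$. The width is at most $27q+3\le k$. $\square$

**Lemma 4.b (Code Construction).** *For $\gamma\le\gamma_0$, networks with one hidden layer one-sidedly $\gamma$-shatter at least $ck\min\{n,k/\gamma^2\}$ points of the unit ball.*

**Lemma 4.c (Table Construction).** *For $L\ge2$, at least $ck^2L^2$ points of the unit ball are two-sidedly $(1/8)$-shattered.*

In Lemma 4.b, the first layer sends up to about $k/\gamma^2$ basis vectors to words of an error-correcting code, each carrying about $k$ labels. The network tests membership in the code and never decodes. Lemma 4.c is bit extraction applied to cleaned inputs. The proofs are in Appendices A.2 and A.3. Together, the three lemmas settle Case 1.

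#### 4.3.2 Case 2: Width Greater Than the Dimension

If $n<k$, then $\Phi=2nk$ for $L=1$, and $\Phi\le3k^2L^2$ for $L\ge2$. The following lemma, proved in Appendix A.4, completes the proof of Theorem 4.2.

**Lemma 4.d (Wide Networks).** *Let $C_0\ln k\le n<k$ and $\gamma=1/\sqrt{20}$. In the unit ball, at least $cnk$ points are one-sidedly $\gamma$-shattered if $L=1$, and at least $ck^2L^2$ points if $L\ge2$.* $\square$

***Remark #2:*** The use of a single label is inessential. Add a coordinate $x_0$ and put half of the mass at $e_0$, with label $0$. Subtracting a large multiple of $[x_0-1/2]_+$ from $h$ classifies this point with margin $1/4$. The same failure then occurs on a balanced, linearly separable problem.

### 4.4 Valid Counterfactual Probability as a Certificate of Generalizability

Let $\mathrm{err}^\sigma(f)=\mathbb P[f(x+r)\ne y]$ be the test error under the perturbation of Definition 3.3.

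**Theorem 4.3 (Generalization from VCP).** *Fix $\sigma>0$, $\eta,\delta\in(0,1]$ and any data distribution. With probability at least $1-\delta$, every $f\in\mathcal F(n,k,L)$ satisfies*
$$\mathrm{err}^\sigma(f)\le(1+\eta)\big(\widehat{\mathrm{err}}(f)+\bar p^\sigma(f)\big)+C\,\frac{k^2L^2\ln(mk)+k\min\{\sigma^{-2},\,n\ln(1+\sigma^{-2})\}+\ln(1/\delta)}{\eta m}.$$
*Moreover, $\mathrm{err}(f)\le\mathrm{err}^\sigma(f)+p^\sigma(f)$ and $\mathrm{err}(f^\sigma)\le2\,\mathrm{err}^\sigma(f)$.*

*Proof.* Let $\tilde x=(x,\sqrt{1-\|x\|^2})$, which is a unit vector. For a fixed $V\in\mathbb R^{d\times(n+1)}$, apply Lemma 3.1 to the losses
$$a_g=b_g=\mathbb 1\{g(V\tilde x)\ne y\},\qquad g\in\mathcal F(d,k,L).$$
Call the resulting supremum $\Lambda(V)$. By (1), we may take $K=Ck^2L^2\ln(mk)$.

Under the law $P$, let $V$ have independent centered Gaussian entries of variance $\sigma^2+1/(n+1)$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ we have $\mathbb E_Pe^{\eta\Lambda/3}\le e^K/\delta$. On this event, the Donsker–Varadhan inequality gives, for every law $Q$,
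$$\tfrac\eta3\,\mathbb E_Q\Lambda\le\mathrm{KL}(Q\|P)+K+\ln(1/\delta).$$

Write $f$ as in (2). Let $Q$ be the law of $(U,0)$ plus independent $N(0,\sigma^2)$ entries. Under $Q$, the vector $V\tilde x$ has law $N(Ux,\sigma^2I_d)$, which is also the law of $U(x+r)$. Therefore
$$\mathbb E_Q\Lambda\ge m\,\mathrm{err}^\sigma(f)-(1+\eta)\sum_i\mathbb P_r[f(x_i+r)\ne y_i].$$
The last sum is at most $m(\widehat{\mathrm{err}}(f)+\bar p^\sigma(f))$. Since the squared entries of $U$ sum to $d$,
$$\mathrm{KL}(Q\|P)=\frac{d(n+1)}2\ln\Big(1+\frac1{(n+1)\sigma^2}\Big)\le k\min\{\sigma^{-2},\,n\ln(1+\sigma^{-2})\}.$$
This proves the main inequality.

The bound on $\mathrm{err}(f)$ is a union bound. The bound on $\mathrm{err}(f^\sigma)$ holds because $f^\sigma(x)\ne y$ implies $\mathbb P_r[f(x+r)\ne y]\ge1/2$. $\square$

***Remark #3:*** The term $p^\sigma(f)$ can be estimated from fresh inputs without labels, and it cannot be omitted. Take the uniform distribution on $e_1,\dots,e_n$, all labeled $1$, with $m\le n/2$. Let $w$ be the sum of the distinct sampled points, and let $h(x)=|\langle w,x\rangle|-\kappa$ with $0<\kappa<1$. This network has two units, no training error, and test error at least $1/2$. Yet its training VCP tends to $0$ with $\kappa$, for any fixed perturbation law that has a density.

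Call a distribution *$\gamma$-realizable* if some $f\in\mathcal F(n,k,L)$ has $f(x)=y$ and $\gamma_f(x)\ge\gamma$ almost surely. Define
$$\Psi=k^2L^2+k\min\{n,k/\gamma^2\}.$$

**Theorem 4.4 (Voting Is Nearly Optimal).** *Let $\gamma\in(0,1]$ and $\sigma=\gamma/(\sqrt k+\sqrt{2\ln m})$.*

*(a) With probability at least $1-\delta$, every $f\in\mathcal F(n,k,L)$ with $\widehat{\mathrm{err}}(f)=\bar X^\gamma(f)=0$ satisfies*
$$\mathrm{err}(f^\sigma)\le C\,\frac{\Psi\ln(mk/\gamma)+\ln(1/\delta)}m.$$

*(b) Let $n\ge k\ge C_0$, $\gamma\le\gamma_0$ and $L\ge\log_2\log_2k+3$. For every learning algorithm, with no restriction on its output, there is a $\gamma$-realizable distribution on which its expected test error is at least*
$$c\min\Big\{1,\frac\Psi{m\ln^2k}\Big\}.$$

*Proof.* (a) By (2), a perturbation can change the prediction at a training point only if $\|Ur\|\ge\gamma$. By Gaussian concentration, this has probability at most $1/m$. Hence $\bar p^\sigma(f)\le1/m$. Apply Theorem 4.3 with $\eta=1$, noting that $\sigma^{-2}\le(2k+4\ln m)/\gamma^2$.

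(b) Appendix A.5 shows that $c\Psi/\ln^2k$ points of the unit ball are two-sidedly $\gamma$-shattered. Give them the masses used in the proof of Theorem 4.2, and label them uniformly at random. Every labeling is $\gamma$-realizable.

With probability at least $3/4$, the unseen points have total mass at least $\omega/2$. The learner errs on each unseen point with probability $1/2$. Some labeling therefore gives expected error at least $3\omega/16$. $\square$

***Remark #4:*** For constant $\gamma$ and $n\ge k^2L$, the ratio $\Phi/\Psi$ is of order $k$. The distributions of Theorem 4.2 are $\gamma$-realizable. So, ignoring logarithms, when $k^2L^2\ll m\ll k^3L^2$ a large-margin network can have constant test error, while the vote of every such network is accurate.

## 5 Limitations and Future Work

The bounds of Theorems 4.1 and 4.2 differ by a factor $\ln(mk/\gamma)$. The lower bound does not cover $n\ll\log k$, where the packing number of the input ball limits the capacity.

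Theorem 4.4(b) needs depth of order $\log\log k$. We have not determined the optimal sample complexity among all learners at smaller depths. Theorems 4.1–4.3 do hold down to one hidden layer.

The checksum construction stores about $kL$ bits in one weight. It concerns real-valued parameters, and the exact rate at a fixed precision remains open. Our lower bounds also show only that bad networks exist, and say nothing about whether gradient descent finds them.

Theorem 4.3 uses Gaussian perturbations. Uniform and manifold-based perturbations would need a separate analysis. We report no experiments.

## 6 Conclusion

We determined, up to a logarithm, when the absence of nearby counterfactuals certifies that a ReLU network generalizes. In high dimension this takes about $k^3L^2+k^2/\gamma^2$ samples. Below dimension $k^2L$, it takes as many samples as the VC bound already requires. Valid counterfactual probability, measured on training and unlabeled inputs, avoids the cubic term and leads to a nearly optimal learner.

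## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- H. Ashtiani, V. Pathak, R. Urner. Adversarially robust learning with tolerance. ALT, 2023.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.
- P. Bartlett, J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*, 1999.
- J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. Combinatorica, 1981.
- J. von Berg, A. Fono, M. Datres, S. Maskey, G. Kutyniok. The price of robustness: Stable classifiers need overparameterization. arXiv:2603.02806, 2026.
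- T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. Applied and Computational Harmonic Analysis, 2009.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- L.-A. Gottlieb, E. Kaufman, A. Kontorovich, G. Nivasch. Learning convex polyhedra with margin. arXiv:1805.09719, 2018.
- A. Grønlund, L. Kamma, K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. ICML, 2020.
- Y. Jiang, D. Krishnan, H. Mobahi, S. Bengio. Predicting the generalization gap in deep networks with margin distributions. ICLR, 2019.
- A. Kabán. Dimension-free error bounds from random projections. AAAI, 2019.
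- Y. Kim, C. Moon, C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. NeurIPS, 2025.
- J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NeurIPS, 2002.
- R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- J. Sokolić, R. Giryes, G. Sapiro, M. Rodrigues. Robust large margin deep neural networks. IEEE Transactions on Signal Processing, 2017.
- F. Veglianti, F. Giorgi, F. Silvestri, G. Tolomei. Generalizability vs. counterfactual explainability trade-off. arXiv:2505.23225, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
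- H. Warren. Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS, 1968.
- C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. ICLR, 2020.
- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

## A Technical Appendices

In this appendix, $q$ exceeds a sufficiently large absolute constant.

### A.1 Codes and Matrices of Codewords

**Lemma A.1.** *Let $A$ be a matrix with $q$ columns such that $y\mapsto Ay$ takes at most $2^{2q/3}$ values on $\{\pm1\}^q$. For every $N\ge1$, there are a sign matrix $Y\in\{\pm1\}^{q\times N}$ and a set $J\subseteq[q]\times[N]$ with $|J|\ge qN/30$ that have the following property. For every $S\subseteq J$, some matrix $Z$ with entries $Z_{ba}\in\{0,Y_{ba}\}$ satisfies*
$$AZ=0,\qquad\|Z\|\le C_1\sqrt{\max\{q,N\}},\qquad\operatorname{supp}(Z)\cap J=S.$$

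*Proof.* By (R), at least $2^{qN-1}$ sign matrices $Y'$ obey the norm bound. At least $2^{qN/3-1}$ of them share the same product $AY'$. Fix one member $Y$ of this group.

As $Y'$ ranges over the group, the matrices $Z=(Y-Y')/2$ satisfy the first two conditions and have distinct supports. Since
$$\sum_{j\le qN/30}\binom{qN}j\le2^{0.22qN}<2^{qN/3-1},$$
fact (S) supplies $J$. $\square$

**Lemma A.2.** *There is $\alpha\in\mathbb Z^q$ such that $A=\alpha^\top$ satisfies the hypothesis of Lemma A.1, and distinct elements of*
$$\mathcal C=\{z\in\{-1,0,1\}^q:\langle\alpha,z\rangle=0\}$$
*are more than $\sqrt{q/20}$ apart.*

*Proof.* Draw the entries of $\alpha$ independently and uniformly from $\{1,\dots,\lceil2^{q/2}\rceil\}$. At most $2^{0.29q}4^{q/20}=2^{0.39q}$ nonzero vectors in $\{-2,\dots,2\}^q$ have support of size at most $q/20$. Each is orthogonal to $\alpha$ with probability at most $2^{-q/2}$. Hence some $\alpha$ is orthogonal to none of them, which gives the separation.

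On $\{\pm1\}^q$, the form $\langle\alpha,\cdot\rangle$ takes at most $2q\lceil2^{q/2}\rceil+1\le2^{2q/3}$ values. $\square$

The nonnegative function
$$\Pi(z)=|\langle\alpha,z\rangle|+\sum_b\operatorname{dist}(z_b,\{-1,0,1\})$$
vanishes exactly on $\mathcal C$. One hidden layer of $6q+2$ units computes it.

### A.2 Proof of Lemma 4.b

Set $N=\min\{n-q,\lfloor q/(40C_1^2\gamma^2)\rfloor\}$. For small enough $\gamma_0$, we have $N\ge q$. Apply Lemma A.1 with $A=\alpha^\top$, and take the points
$$x_{ba}=(e_a,e_b)\in\mathbb R^N\times\mathbb R^q,\qquad(b,a)\in J.$$
There are at least $ck\min\{n,k/\gamma^2\}$ of them.

Given $S\subseteq J$ and its matrix $Z$, whose columns lie in $\mathcal C$, define
$$H(u,v)=\Pi(Zu)+\sum_b\sum_\pm\big[\pm(Zu)_b+v_b-\tfrac32\big]_+.$$
This uses $8q+2\le k$ units. If $(b,a)\in J\setminus S$, then $Z_{ba}=0$ and so $H(x_{ba})=0$.

Let $\rho=\sqrt{q/20}/(C_1\sqrt N)$, which is at most $1/4$. Suppose $H(u,v)=0$ at a point within distance $\rho$ of $x_{ba}$. Then $Zu\in\mathcal C$ and $\|Zu-Ze_a\|\le\sqrt{q/20}$, so $Zu=Ze_a$. Since $v_b\ge3/4$, the vanishing of the $b$-th summand forces $Z_{ba}=0$.

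Hence $H>0$ on the closed $\rho$-balls around the points indexed by $S$, and $h=H-\kappa$ works for small $\kappa>0$. After rescaling to the unit ball, the radius is $\rho/\sqrt2\ge\gamma$. $\square$

### A.3 Proof of Lemma 4.c

Define a cleaning map and a gate by
$$\chi(w)=[2w-\tfrac12]_+-[2w-\tfrac32]_+,\qquad\Gamma(w,s)=[w+s]_+-[-w+s]_+.$$
Then $\chi(w)=0$ for $w\le1/4$ and $\chi(w)=1$ for $w\ge3/4$. For $|w|\le1$, we have $\Gamma(w,0)=w$, and $\Gamma(w,s)=0$ whenever $s\le-1$.

Let $T=\max\{1,\min\{q,\lfloor(L-1)/2\rfloor\}\}$. Take the $q^2T^2\ge ck^2L^2$ points $(e_i,e_j,e_\ell,e_t)\in(\mathbb R^q)^4$, with $i,j\in[q]$ and $\ell,t\in[T]$. They have norm $2$. Given the desired signs, choose $\theta_{ij\ell}\in E_T$ so that $\tau^{t-1}(\theta_{ij\ell})$ has the sign required at $(e_i,e_j,e_\ell,e_t)$.

The first layer applies $\chi$ to each coordinate. Within distance $1/4$ of a point, this restores its four basis vectors $v^1,\dots,v^4$ exactly. The next $T$ layers, one for each $\ell'$, accumulate
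$$w=\sum_{\ell'=1}^T\sum_{i'=1}^q\Gamma\Big(\sum_{j'}\theta_{i'j'\ell'}v^2_{j'},\ v^1_{i'}+v^3_{\ell'}-2\Big)=\theta_{ij\ell}.$$
If $T=1$, the network outputs $w$. Otherwise, $T$ further layers iterate $\tau$ and accumulate
$$\sum_{t'=1}^T\Gamma\big(\tau^{t'-1}(w),\,v^4_{t'}-1\big)=\tau^{t-1}(\theta_{ij\ell}).$$
The depth is at most $L$. The width, including the units that carry values forward, is at most $10q$. $\square$

### A.4 Proof of Lemma 4.d

Use Lemma A.2 with length $q'=\lfloor n/30\rfloor\le q$, and Lemma A.1 with $N=1$. We obtain a set $J$ of at least $q'/30$ coordinates such that the image of $\mathcal C$ under the linear map $\phi(z)=(Y_bz_b)_{b\in J}$ contains $\{0,1\}^J$. For large $C_0$, we have $|J|\ge4\lceil\log_2q\rceil$.

*Shattering on the cube.* Let $D_i$ denote the Hamming distance from a block of $\lceil\log_2q\rceil$ bits to the binary code of $i\in[q]$. This function is affine on the cube.

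For $L=1$, take the points made of the code of some $i\in[q]$, followed by a basis vector $v=e_j$ in the remaining coordinates. The network
$$\sum_i\Gamma\Big(\sum_js_{ij}v_j,\,-D_i\Big)$$
gives these $cnk$ points arbitrary values $s_{ij}=\pm1$.

For $L\ge2$, write the four indices of Appendix A.3 in binary. First-layer units $[1-D_i]_+$ produce the four basis vectors, and the remaining layers are unchanged.

In both cases, networks $h_0$ of width at most $10q$ realize all strict sign patterns on a subset of the cube of the required size.

*Adding the margin.* Lift each point of this subset to one preimage in $\mathcal C$, and set
$$h(z)=h_0(\phi(z))+B\,\Pi(z),\qquad B>0.$$
The width is at most $10q+6q'+2\le k$, and $h=h_0\circ\phi$ on $\mathcal C$.

On the closed ball of radius $\sqrt{q'/20}$ around a lifted point, $\Pi$ vanishes only at the center. If $h_0\circ\phi$ is positive at the center, compactness shows that $h$ is positive on the whole ball once $B$ is large. Codewords have norm at most $\sqrt{q'}$, so rescaling gives radius $1/\sqrt{20}$. $\square$

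### A.5 Two-Sided Shattering for Theorem 4.4(b)

*The code.* Let $t=\lfloor q/(2\log_2(2q))\rfloor$. Any $t\times q$ sign matrix $A$ takes at most $(q+1)^t\le2^{q/2}$ values on $\{\pm1\}^q$, so Lemma A.1 applies to it.

Put $B=I-A^\top A/t$. Apply (R) to every set $G$ of columns with $u^2=3|G|\ln q$, and take a union bound. This shows that $A$ can be chosen so that
$$\|B_{G,G}\|^2\le|G|/s_*\qquad\text{whenever }|G|\le s_*,\qquad\text{where }s_*=cq/\ln^2q\le q.\tag{4}$$

Set $N=\min\{n-q,\lfloor s_*/(2^{13}C_1^2\gamma^2)\rfloor\}$. If $N<q$, then $\gamma^{-2}\le C\ln^2k$. In that case $\Psi/\ln^2k\le Ck^2L^2$, and Lemma 4.c suffices.

Assume now that $N\ge q$. Take $J$ from Lemma A.1 and the points $x_{ba}=(e_a,e_b)$ for $(b,a)\in J$. Fix $S\subseteq J$ and its matrix $Z$.

*The decoder.* Let $\psi(w)=\chi(w)-\chi(-w)$, applied to each coordinate. It takes values in $[-1,1]$, and equals $j$ within distance $1/4$ of each $j\in\{-1,0,1\}$. On input $(u,v)$, compute
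$$w^0=\psi(Zu),\qquad w^{\ell+1}=\psi(Bw^\ell).$$

Suppose $(u,v)$ is within distance $\sqrt2\gamma$ of $x_{ba}$. Put $z=Ze_a$, so that $Bz=z$. Let $s_\ell$ be the number of coordinates in which $w^\ell$ differs from $z$. Then
$$s_0\le16\|Zu-z\|^2\le32C_1^2N\gamma^2\le s_*/256.$$

We claim that $s_\ell\le s_*/256$ implies $s_{\ell+1}\le128s_\ell^2/s_*$. This is clear if $s_\ell=0$. Otherwise let $\xi=w^\ell-z$, so that $\|\xi\|^2\le4s_\ell$. Every wrong coordinate $j$ of $w^{\ell+1}$ has $|(B\xi)_j|>1/4$. For any set $G$ of at most $s_\ell$ wrong coordinates, (4) applied to $G\cup\operatorname{supp}\xi$ gives
$$\frac{|G|}{16}\le\|(B\xi)_G\|^2\le\frac{2s_\ell}{s_*}\cdot4s_\ell.$$
Thus $|G|\le128s_\ell^2/s_*\le s_\ell/2$. In particular there are fewer than $s_\ell$ wrong coordinates. We may therefore take $G$ to be all of them, which proves the claim.

The quantity $128s_\ell/s_*$ starts at no more than $1/2$ and is at most squared in each round. After $\ell=\lceil\log_2\log_2q\rceil$ rounds it is at most $1/q$. Then $s_\ell<1$, so $w^\ell=z$.

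*The output.* For small $\gamma_0$ we have $\chi(v)=e_b$, and this vector is carried alongside the decoder. One more hidden layer computes
$$h=\sum_{b'}\sum_\pm\big[\pm w^\ell_{b'}+\chi(v_{b'})-1\big]_+-\tfrac12=|Z_{ba}|-\tfrac12.$$
This is positive if $(b,a)\in S$ and negative otherwise. The network has $\ell+2\le L$ hidden layers and width at most $6q$.

After rescaling by $1/\sqrt2$, at least
$$qN/30\ge ck\min\Big\{n,\frac{k}{\gamma^2\ln^2k}\Big\}$$
points of the unit ball are two-sidedly $\gamma$-shattered. The larger of this set and the set of Lemma 4.c has at least $c\Psi/\ln^2k$ points. $\square$
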